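# Lines, Loops, and the Limits of Mixture Importance Sampling for DC Grids with Independent Gaussian Injections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The failure probability $\Pi$ of a power grid can be estimated by sampling from a mixture of distributions, each conditioned on violating one constraint. Lukashevich and Maximov optimize the mixture weights and compare the outcome with the best variance $V^*$ in the family, but they do not bound $V^*$. We bound it in terms of the network topology. Consider a direct current grid with $m$ lines, $c$ independent loops, independent Gaussian injections and $\Pi\le 1/10$, and put $\kappa=(c+3)/\log(c+3)$. We prove that $V^*/\Pi^2=O(\sqrt{\kappa m})$. We also construct planar grids that attain this order whenever $m\ge C(c+3)\log(c+3)$, where $C$ is an absolute constant. On radial grids the worst case is thus of order $\sqrt m$, against order $m$ for the usual static weights. If weights may vanish, some choice of them reaches relative error $\varepsilon$ with $O(\kappa/\varepsilon^3)$ samples, regardless of the number of lines. For $\varepsilon\le 1/(C\log(c+3))$ and large $m$, no adaptive rule for the weights improves this order in the worst case.

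## I. Introduction

Wind and solar generation make line flows random, so an operator needs to know how likely it is that some operating limit is exceeded. Such failures are rare, and a large grid has thousands of limits. The number of samples used by a practical estimator should grow slowly with both the rarity and the grid size.

One class of algorithms picks a constraint at random and samples the injections conditionally on its violation. The idea goes back to Karp and Luby [1], and Owen, Maximov and Chertkov [2] applied it to grids under the name ALOE. For $J$ constraints with union bound $\bar\Pi$, they bound the relative variance by $\bar\Pi/\Pi-1$ and by $(J+J^{-1}-2)/4$. For general sets given by oracles, a number of queries linear in $J$ is necessary [3]. The variance is convex in the mixture weights [4], and Lukashevich and Maximov [5] minimize it by mirror descent. Their bound for $N$ samples is $V^*/N$ plus a term of lower order in $N$. It leaves open how the leading term depends on the grid.

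A second line of work treats the maximum of a Gaussian field. Conditional mixtures, with thresholds lowered slightly, have bounded relative error for a fixed regular field as the level grows [6], [7]. For Brownian motion observed at $m$ equally spaced times, the maximum is missed by an amount of order $m^{-1/2}$ [8]. Suitably placed times give relative bias $O(m^{-1/4})$ uniformly over constant barriers [9]. The exponent in [8] underlies our result for a single feeder. These results do not cover arbitrary limits, branching or loops.

A third approach simplifies the polytope of safe injections. Constraint screening removes limits that cannot become active [10]. Gaussian polytopes can be approximated with relative error by a number of half-spaces exponential in the dimension [11]. Those of bounded width can be approximated with additive error by a dimension-free number of half-spaces [12], [13]. These approximations introduce new half-spaces, whereas a choice of weights can use only the given ones.

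This paper determines how much weight optimization can achieve on direct current (DC) grids with independent Gaussian injections and $\Pi\le1/10$. With $\kappa$ as in the abstract, we show that
$$
V^*/\Pi^2=O\Big(\sqrt{\kappa\,\bar\Pi/\Pi}\Big)=O(\sqrt{\kappa m}).
$$
The constants do not depend on the reactances, means, variances or limits. On a radial grid, this is the square root of the bound for ALOE. For $m\ge C(c+3)\log(c+3)$ we give a matching example. In particular, the term $V^*/N$ of [5] can grow polynomially with $m$ even on one feeder. In the same range, and for $N\ge C\kappa\log^3(c+3)$, we find the best worst-case error over all adaptive weight rules, including biased ones.

The lower bounds concern the estimator of [5] with arbitrary weights, and not other sampling families. The upper bounds show that good weights exist, but do not bound the cost of finding them. Our constants are large and have not been optimized.

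Section II fixes the model and collects the Gaussian inequalities we use. Section III proves the upper bounds. Section IV presents the extremal grids, and Section V lists what remains open.

## II. Background and Problem Setup

A grid is a connected graph with $n$ buses and $m$ lines of positive reactance. It has $c=m-n+1$ independent loops and is *radial* if $c=0$. The injections at the non-slack buses are independent Gaussians with arbitrary means and variances, and the slack bus balances them. The flow on a line is its phase angle difference divided by its reactance. Every injection and every angle difference has an upper and a lower limit. There are thus $J\le 2m+2n\le 6m$ constraints.

We assume throughout that the probability $\Pi$ of violating some constraint satisfies $0<\Pi\le 1/10$. For larger $\Pi$, plain Monte Carlo has relative variance below $9$.

Write the fluctuation at bus $v$ as $\sigma_vz_v$, where $z$ has the standard Gaussian law $\gamma$. Discard constraints of probability zero. Constraint $i$ then bounds a quantity with fluctuation $f_i^\top z$ from above, and it fails on
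$$
A_i=\{\ell_i>0\},\qquad \ell_i(z)=u_i^\top z-\tau_i,\qquad u_i=f_i/\|f_i\| .
$$
Its probability is $\Pi_i=\bar\Phi(\tau_i)\le\Pi$, so $\tau_i>1$.

Let $D_i$ be $\gamma$ conditioned on $A_i$. For a probability vector $x$, a sample $z\sim\sum_i x_iD_i$ has likelihood ratio
$$
w_x(z)=\Big(\sum_i x_i\,1[z\in A_i]/\Pi_i\Big)^{-1}.
$$
With $U_x=\bigcup_{x_i>0}A_i$, we have
$$
\mathbb E\,w_x=\gamma(U_x),\qquad \mathbb E\,w_x^2=\int_{U_x}w_x\,d\gamma . \tag{1}
$$
For $x>0$ the estimate is unbiased and has variance $V(x)=\mathbb E\,w_x^2-\Pi^2$. Put $V^*=\inf_{x>0}V(x)$. ALOE takes $x_i\propto\Pi_i$.

An *adaptive rule* chooses weights $x^k$, draws $z^k\sim\sum_ix_i^kD_i$ for $k=1,\dots,N$, and returns
$$
\hat\Pi=\frac1N\sum_{k=1}^N w_{x^k}(z^k).
$$
We allow $x^k$ to have zero entries and to depend arbitrarily on the grid, the earlier samples and auxiliary randomness.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. Table I lists the remaining notation.

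**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $\phi,\ \bar\Phi$ | standard normal density and upper tail |
| $\kappa$ | $(c+3)/\log(c+3)$, which increases with $c$ |
| $\bar\Pi$ | union bound $\sum_i\Pi_i$ |
| $W(S)$ | $\sum_{i\in S}\Pi_i/\Pi$ for a set $S$ of constraints |
| $k_i$ | $\lfloor\tau_i^2\rfloor$, the *level* of constraint $i$ |
| $P_L$ | orthogonal projection onto a subspace $L$ |

We use four standard facts.

*a) Tails.* The ratio $\phi(t)/\bar\Phi(t)$ is increasing and at least $t$. It is at most $2t$ for $t\ge1$. Hence, for $t\ge s$,
$$
e^{-(t^2-s^2)}\le \bar\Phi(t)/\bar\Phi(s)\le e^{-(t^2-s^2)/2}, \tag{2}
$$
where the left inequality needs $s\ge1$ and the right one needs $s\ge0$.

*b) Prékopa–Leindler inequality* [14]. Marginals of log-concave functions are log-concave. For convex sets $K,F$ at distance at least $d\ge0$, and $0<\lambda<1$,
$$
\gamma\big((1-\lambda)K+\lambda F\big)\ge\gamma(K)^{1-\lambda}\gamma(F)^{\lambda}e^{\lambda(1-\lambda)d^2/2}. \tag{3}
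$$
As in Maurey's argument [15], the last factor comes from the identity $(1-\lambda)\|y\|^2+\lambda\|z\|^2-\|(1-\lambda)y+\lambda z\|^2=\lambda(1-\lambda)\|y-z\|^2$.

*c) Comparison and concentration* [16]. By Slepian's inequality, increasing the correlations of jointly Gaussian standard normal variables cannot increase the probability that their maximum exceeds a given level. An $L$-Lipschitz function of $z$ exceeds its median by more than $y\ge0$ with probability at most $e^{-y^2/(2L^2)}$.

*d) Plackett's identity* [17]. The derivative of $\gamma(A_i\cap A_j)$ in the correlation $u_i^\top u_j$ is the bivariate normal density at $(\tau_i,\tau_j)$.

## III. Optimal Variance Estimation

We delete constraints one at a time and derive the weights from the order of deletion. One of two nearly parallel constraints is always cheap to delete, and Kirchhoff's current law forces many such pairs to exist.

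### A. A Single Constraint

Fix a set $S$ of constraints. For $i\in S$, let $Q_i$ be the convex set on which all other constraints of $S$ hold. Define
$$
q_i=\gamma(Q_i\cap A_i),\qquad g_i(t)=\mathbb P(z\in Q_i\mid u_i^\top z=t),\qquad r_i=\Pi_i\,g_i(\tau_i).
$$
Thus $q_i$ is the failure probability lost when $i$ is deleted from $S$. The first part of the next lemma is Nazarov's prism argument [18].

**Lemma 1.** *If the half-spaces of $S$ are distinct, then $\sum_{i\in S}r_i\le\Pi$. Also, for every $a>0$,*
$$
\gamma\big(Q_i\cap\{0<\ell_i\le a\}\big)\le4a\tau_ir_i .
$$

*Proof.* The number $r_i$ is the measure of the prism $\{y+tu_i:\ y\in Q_i,\ \ell_i(y)=0,\ t>0\}\subseteq A_i$. The nearest point to $y+tu_i$ in the safe polytope of $S$ is $y$. A point of the prism therefore determines $u_i$ and $\tau_i$, so the prisms are disjoint.

The function $g_i$ is log-concave. The safe polytope has measure at least $0.9$, so $g_i(t_0)\ge1/2$ for some $t_0\le\tau_i$. For $t\ge\tau_i$ this gives $g_i(\tau_i)\ge\min\{g_i(t_0),g_i(t)\}\ge g_i(t)/2$. The slab thus has measure at most $2a\phi(\tau_i)g_i(\tau_i)\le4a\tau_ir_i$. ∎

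### B. Two Nearly Parallel Constraints

The following lemma does not use the grid structure.

**Lemma 2.** *Let $i\ne j$ belong to $S$, with $\tau_i\le\tau_j$ and $\|u_i-u_j\|\le\alpha$, where $0<\alpha\le1/2$. Then*
$$
\min\{q_i,q_j\}\lesssim\alpha\tau_ir_i .
$$

*Proof.* Put $H_t=Q_i\cap\{t\alpha<\ell_i\le(t+1)\alpha\}$ and $h_t=\gamma(H_t)$. By (3), $h_t$ is log-concave in $t$. By Lemma 1,
$$
T:=h_0+\dots+h_8\le36\alpha\tau_ir_i .
$$
It suffices to prove that $\min\{q_i,q_j\}\lesssim T$. Since $h_t>0$ for some $t<0$, the case $T=0$ forces $q_i=0$. Assume that $T>0$.

*Case 1: $h_8\le T/18$.* Some $t\in\{0,\dots,7\}$ has $h_t\ge T/9\ge2h_8$. Log-concavity gives $h_{8+s}\le2^{-s/8}h_8$ for $s\ge0$. Hence $q_i=\sum_{t\ge0}h_t\lesssim T$.

*Case 2: $h_8>T/18$.* Let $K$ be the part of the safe polytope of $S$ on which $-2\le u_i^\top z\le0$ and $u_j^\top z\le0$. The angle between $u_i$ and $u_j$ is below $\pi/3$, so
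$$
\gamma(K)\ge1/3-\bar\Phi(2)-\Pi\ge\Pi\ge h_8 .
$$
On $K$ we have $-3\tau_i\le\ell_i\le0$ and $\ell_j\le-\tau_i$. Put $\mu=\alpha/\tau_i\le1/2$ and $K'=(1-\mu)H_8+\mu K$. Then $\gamma(K')\ge T/18$ by (3). On $K'$,
$$
\alpha<\ell_i\le9\alpha,\qquad \ell_j\le-\alpha ,
$$
and all other constraints of $S$ hold.

Split $Q_j\cap A_j$ into the convex sets
$$
F_a=Q_j\cap A_j\cap\{(a-1)\alpha<\ell_j-\ell_i\le a\alpha\},\qquad a=1,2,\dots
$$
On $F_a$ we have $-a\alpha<\ell_i\le0$ and $\ell_j\le a\alpha$. With $\lambda=1/(a+1)$, it follows that
$$
(1-\lambda)K'+\lambda F_a\subseteq H_0\cup\dots\cup H_8 .
$$
The function $\ell_j-\ell_i$ is $\alpha$-Lipschitz and is below $-2\alpha$ on $K'$. Hence $K'$ and $F_a$ are at distance at least $a+1$. Now (3) gives
$$
T\ge(T/18)^{a/(a+1)}\,\gamma(F_a)^{1/(a+1)}\,e^{a/2},
$$
that is, $\gamma(F_a)\le18^ae^{-a(a+1)/2}\,T$. Summing over $a$ yields $q_j\lesssim T$. ∎

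### C. Multiple Constraints in a Grid

Call a sequence of nonzero vectors a *strand* if its consecutive differences are pairwise orthogonal. Subsequences and reversals of strands are strands. For a set $T$ of non-slack buses, put $f_T=\sum_{v\in T}\sigma_ve_v$, where the $e_v$ are the coordinate vectors.

Repeatedly remove non-slack buses of degree one, together with their lines. A constraint on a removed line has vector $\pm f_T$, where $T$ is the set of buses that the line separates from the slack. An injection constraint has the same form, with $T$ a singleton or the set of all non-slack buses. Any two of these sets are nested or disjoint. Splitting these constraints by sign gives two *radial families*.

Cut the remaining graph into paths at the slack and at the buses of degree at least three. If there are $b$ such buses, including the slack, then there are $b-1+c$ paths. Counting degrees gives $2(b-1+c)\ge3(b-1)$, so there are at most $3c$ paths.

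Orient each path. By the current law, the vectors of consecutive flows differ by $f_T$, where $T$ consists of the bus between the two lines and the removed buses hanging from it. These sets $T$ are disjoint, also across paths. Splitting by sign gives two *meshed families*. Each consists of at most $3c$ strands whose differences span mutually orthogonal subspaces.

**Lemma 3.** *Let $f_1,\dots,f_M$ be a strand with differences in a subspace $E$. Suppose that the unit vectors $u_a=f_a/\|f_a\|$ are pairwise at least $\alpha>0$ apart and lie within distance $s<1$ of a subspace $L$. Then*
$$
M\lesssim\big(1+\operatorname{tr}(P_EP_L)\big)\,(1-s)^{-3}\,(1+s^2/\alpha^2).
$$

*Proof.* Split the strand at a shortest vector. At the cost of a factor $2$, we may assume that $f_1$ is shortest. For $a\le a'$, orthogonality gives
$$
\|f_a\|\le\|f_1\|+\|f_{a'}-f_1\|\le3\|f_{a'}\|.
$$
Also $\|f_{a+1}-f_a\|^2\ge\|f_a\|\,\|f_{a+1}\|\,\|u_{a+1}-u_a\|^2$. Therefore $d=f_{a+b}-f_a$ satisfies $\|d\|^2\ge b\alpha^2\|f_a\|^2/9$. Take $b=1+\lfloor144s^2/(\alpha^2(1-s)^2)\rfloor$. Then
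$$
\operatorname{dist}(d,L)\le s\big(2\|f_a\|+\|d\|\big)\le s\Big(1+\frac{6}{\alpha\sqrt b}\Big)\|d\|\le\frac{1+s}{2}\|d\| .
$$
Hence $\|P_Ld\|^2\ge\frac{1-s}{2}\|d\|^2$. Consecutive blocks of length $b$ give $\lfloor(M-1)/b\rfloor$ orthogonal nonzero vectors $d\in E$. Their ratios $\|P_Ld\|^2/\|d\|^2$ sum to at most $\operatorname{tr}(P_EP_L)$. Thus $M\le b\,\big(1+2\operatorname{tr}(P_EP_L)/(1-s)\big)$. ∎

For $0<\delta\le1$, call $S$ *$\delta$-separated* if any two of its members with the same level $k$ have normals at least $\delta/\sqrt k$ apart. We bound $W(S)$ for such sets in two steps. The first is a second moment computation in the spirit of the double sum method [19].

**Lemma 4.** *Let $S$ be a $\delta$-separated subset of one family, with $\Pi_i\le\beta\Pi$ for all $i\in S$. Then $W(S)\lesssim\delta^{-2}$ if the family is radial, and $W(S)\lesssim\delta^{-2}(1+c\sqrt\beta)$ if it is meshed.*

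*Proof.* Put $\rho_{ij}=u_i^\top u_j$ and $s_{ij}=(1-\rho_{ij}^2)^{1/2}$. For $i,j\in S$, possibly equal, call $j$ a *partner* of $i$ if $\tau_j\ge\tau_i$ and $\rho_{ij}\ge1/(20k_j)$. The *type* of this partner is $(k,a)=(k_j,\ 1+\lfloor k_js_{ij}^2\rfloor)$.

*Intersections.* Let $\tau_j\ge\tau_i$. For $0\le\rho\le1/(20k_j)$ we have $\rho\tau_i\tau_j\le1/10$. The bivariate density at $(\tau_i,\tau_j)$ is then at most
$$
\phi(\tau_i)\phi(\tau_j)\,e^{\rho\tau_i\tau_j}(1-\rho^2)^{-1/2}\le8\tau_i\tau_j\Pi_i\Pi_j .
$$
By Plackett's identity, $\gamma(A_i\cap A_j)\le2\Pi_i\Pi_j$ if $j$ is not a partner of $i$.

If $j$ is a partner, adding the two violated inequalities gives $\gamma(A_i\cap A_j)\le\bar\Phi(t)$, where
$$
t^2=\frac{(\tau_i+\tau_j)^2}{2(1+\rho_{ij})}\ge\frac{(\tau_i+\tau_j)^2}{4}\Big(1+\frac{s_{ij}^2}{4}\Big)\ge\tau_i^2+\frac{\tau_j^2-\tau_i^2}{4}+\frac{\tau_j^2s_{ij}^2}{16}.
$$
By (2), a partner of type $(k,a)$ satisfies
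$$
\gamma(A_i\cap A_j)\lesssim\Pi_i\,e^{-(k-k_i)/8-a/32}. \tag{4}
$$
Let $\Sigma$ be the sum of $\gamma(A_i\cap A_j)$ over all $i\in S$ and all partners $j$ of $i$.

*Counting partners.* Fix a type $(k,a)$. Partners of this type have $s_{ij}\le s$, where $s^2=\min\{a/k,\ 1-(20k)^{-2}\}$. Treating $a\le k/2$ and $a>k/2$ separately gives $(1-s)^{-1}\lesssim a^2$. Lemma 3 therefore implies the following.

(∗) If $\operatorname{tr}(P_EP_L)\le1$, a strand with differences in $E$ has $O(a^7\delta^{-2})$ members of $S$ at any given level $k'\le k$ whose normals lie within distance $s$ of $L$.

Taking $L=\mathbb Ru_i$ shows that each strand contains $O(a^7\delta^{-2})$ partners of $i$ of this type.

*Radial family.* Let $T_i$ be the bus set of constraint $i$. A partner of type $(k,a)$ either has $T_j\supseteq T_i$, or has $T_j\subset T_i$ and $\|f_{T_j}\|^2\ge(1-s^2)\|f_{T_i}\|^2$. The minimal sets of the second kind are disjoint, so there are at most $(1-s^2)^{-1}\lesssim a^2$ of them. The sets of the family that contain a given nonempty set are nested, so their vectors form a strand. The partners thus lie on $O(a^2)$ strands. Summing (4) over types gives
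$$
\Sigma\lesssim\delta^{-2}W(S)\,\Pi .
$$

*Meshed family.* Pairs within one strand again contribute $O(\delta^{-2}W(S)\Pi)$. Take two different strands. Let $E$ be spanned by the differences of the first, and let $L$ be spanned by the vectors of the second. Then $L$ is spanned by one vector and a subspace orthogonal to $E$. Hence $P_EP_L$ has rank at most one, and its trace is at most one.

By (∗), only $O(a^7\delta^{-2})$ members of the first strand at level $k'$ have a partner of type $(k,a)$ on the second. Each has $O(a^7\delta^{-2})$ such partners. By (4), these two strands contribute at most a constant times
$$
\delta^{-4}\sum_{k'}\ \max_{i\in S,\ k_i=k'}\Pi_i\lesssim\delta^{-4}\beta\Pi ,
$$
where (2) bounds the sum by a geometric series. Altogether,
$$
\Sigma\lesssim\big(\delta^{-2}W(S)+c^2\delta^{-4}\beta\big)\Pi .
$$

*Second moment.* Let $X=\sum_{i\in S}1_{A_i}$, so that $\mathbb EX=W(S)\Pi$ under $\gamma$. By Cauchy–Schwarz,
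$$
(\mathbb EX)^2\le\Pi\,\mathbb EX^2\le\Pi\big(2(\mathbb EX)^2+2\Sigma\big).
$$
As $\Pi\le1/10$, we get $W(S)^2\lesssim\Sigma/\Pi$. Both claims follow. ∎

The second step gains a factor $\log c$ by the argument behind Sudakov's minoration [16].

**Lemma 5.** *There is an absolute constant $C_0\ge1$ such that every $\delta$-separated set satisfies $W(S)\le C_0\kappa\delta^{-2}$.*

*Proof.* By Lemma 4 with $\beta=1$, we may assume that $S$ lies in one meshed family and that $c$ exceeds a large absolute constant. Put $\Lambda=\log c$. By Lemma 4 again, the constraints with $\Pi_i\le\Pi/\Lambda^2$ contribute $O(\kappa\delta^{-2})$. Remove them.

Define $\tau_0$ by $\bar\Phi(\tau_0)=\Pi$. Fix an occupied level $k=\lfloor\tau_0^2\rfloor+h-1$, where $h\ge1$, and put $t=\sqrt{k+1}$. By (2), its members satisfy $\Pi_i\le e^{1-h/2}\Pi$, and $\bar\Phi(t)\ge e^{-h}\Pi$. In particular, $h\le2+4\log\Lambda$. Set
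$$
\sigma=\frac{20h}{t\sqrt\Lambda},\qquad s=\sqrt2\,\sigma .
$$
Since $c$ is large, $\sigma t\le1/2$, and so $s\le1/2$.

We claim that at most $\sqrt c$ normals of this level can be pairwise at least $s$ apart. Suppose there are more. Their correlations are at most $1-\sigma^2$. For large $c$, the maximum of more than $\sqrt c$ independent standard normals $Z_i$ has median at least $\sqrt\Lambda/2$. Slepian's inequality gives
$$
\Pi\ge\mathbb P\Big(\sqrt{1-\sigma^2}\,Z_0+\sigma\max_{i\ge1}Z_i>t\Big)\ge\tfrac12\bar\Phi(t'),\qquad t'=\frac{t-10h/t}{\sqrt{1-\sigma^2}} .
$$
If $t'\le0$, this contradicts $\Pi\le1/10$. Otherwise $t'^2\le(t^2-10h)(1+2\sigma^2)\le t^2-9h$. Then (2) gives $\Pi\ge\frac12e^{9h/2-h}\Pi>\Pi$. This proves the claim.

If $\delta/\sqrt k\ge s$, the level has at most $\sqrt c$ members. Otherwise, let $L$ be spanned by a maximal set of its normals that are pairwise at least $s$ apart. All normals of the level lie within $s$ of $L$. The difference spaces $E$ of the strands are orthogonal, so $\sum_E\operatorname{tr}(P_EP_L)\le\dim L\le\sqrt c$. Summing Lemma 3 over the strands bounds the size of the level by $O(c\,s^2k/\delta^2)$.

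In both cases the level has $O(h^2\kappa\delta^{-2})$ members. Multiply by $e^{1-h/2}$ and sum over $h$. ∎

### D. Choice of the Weights

**Lemma 6.** *If $W=W(S)\ge8C_0\kappa$, then some $i\in S$ has $q_i\lesssim\Pi_i\sqrt\kappa\,W^{-3/2}$.*

*Proof.* A repeated half-space has $q_i=0$, so assume there is none. Put $\delta=\sqrt{2C_0\kappa/W}\le1/2$. Take a maximal collection of disjoint pairs in $S$ such that each pair has a common level $k$ and normals less than $\delta/\sqrt k$ apart. The unpaired constraints are $\delta$-separated. By Lemma 5, they account for at most half of $W$.

Mark a member with the smaller $q_i$ in each pair. By (2), probabilities within a level differ by a factor of at most $e$. The marked constraints therefore have $\sum\Pi_i\ge W\Pi/8$. Lemma 2 with $\alpha=\delta/\sqrt k$, followed by Lemma 1, shows that they have $\sum q_i\lesssim\delta\Pi$. Hence one of them has $q_i/\Pi_i\lesssim\delta/W$. ∎

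**Theorem 1.** *Consider a DC grid with $m$ lines, $c$ loops, independent Gaussian injections and $0<\Pi\le1/10$.*

*(a) The optimal variance satisfies $V^*\lesssim\Pi^2\sqrt{\kappa\bar\Pi/\Pi}\lesssim\Pi^2\sqrt{\kappa m}$.*

*(b) For every $\varepsilon\in(0,1]$ there are a set $S$ with $W(S)\lesssim\kappa/\varepsilon^2$ and weights $x$ supported on $S$ such that*
$$
(1-\varepsilon)\Pi\le\mathbb E\,w_x\le\Pi,\qquad\mathbb E\,w_x^2\lesssim\kappa\Pi^2/\varepsilon .
$$

*Proof.* Start with all constraints. Delete the one given by Lemma 6, and repeat until $W<8C_0\kappa$. Number the survivors $1,\dots,J_0$, and then the other constraints in reverse order of deletion. As in [1], assign each failure to its first violated constraint. Put
$$
W_i=W(\{1,\dots,i\}),\qquad a_i=\gamma\Big(A_i\setminus\bigcup_{j<i}A_j\Big)\Big/\Pi .
$$
Then $\sum_ia_i=1$, and for $i>J_0$,
$$
a_i\lesssim\sqrt\kappa\,(W_i-W_{i-1})\,W_i^{-3/2}. \tag{5}
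$$

Fix $I\ge J_0$. Use the Neyman allocation $x_i\propto\sqrt{a_i\Pi_i}$ for $i\le I$, and $x_i=0$ for $i>I$. On $A_i$ we have $w_x\le\Pi_i/x_i$. By (1),
$$
\frac{\sqrt{\mathbb E\,w_x^2}}{\Pi}\le\sum_{i\le I}\sqrt{a_i(W_i-W_{i-1})}\lesssim\sqrt{W_{J_0}}+\kappa^{1/4}\!\int_0^{W_I}\!y^{-3/4}dy\lesssim(\kappa W_I)^{1/4}.
$$
Here we used Cauchy–Schwarz for the survivors, (5) for the other terms, and $W_{J_0}\le\min\{8C_0\kappa,W_I\}$. By (5), the relative bias is
$$
\sum_{i>I}a_i\lesssim\sqrt\kappa\int_{W_I}^\infty y^{-3/2}dy\lesssim\sqrt{\kappa/W_I}.
$$

For (a), take $I=J$, so that $W_I=\bar\Pi/\Pi\le6m$. Averaging $x$ with the uniform weights makes it positive and at most doubles the second moment.

For (b), take the least $I\ge J_0$ with $W_I\ge C\kappa/\varepsilon^2$, where $C$ is a large absolute constant. If there is none, take $I=J$. The relative bias is at most $\varepsilon$. Also $W_I\lesssim\kappa/\varepsilon^2$, because $W_i-W_{i-1}\le1$. ∎

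The weights in (a) satisfy $x_i\ge1/(2J)$. The bound therefore also holds when a floor of this size is imposed for numerical stability, as suggested in [5].

## IV. Worst-Case Study

### A. Grid Construction

Put $K=c+1$. Choose $\lambda\ge2$ with $14K\lambda^2\bar\Phi(\lambda)=1$. This is possible because the left side exceeds $1$ at $\lambda=2$ and tends to zero. By (2), $\lambda^2\asymp\log(c+3)$. Fix an integer $\nu\ge\lambda^2$ and a number $\tau\ge1$, and put $a=\tau\lambda\sqrt\nu$.

Join a plant bus to the slack by $K$ internally disjoint paths, each with $\nu$ interior buses. This planar grid has $c$ loops and $K(\nu+1)$ lines. The plant injects $K(\mu+aZ)$, with $Z$ standard normal. The interior injections have mean zero. On each path, the first has variance $\nu$ and the others have variance $1$. Their partial sums along path $k$ can be written as $B_k(t)$, $t=\nu,\dots,2\nu-1$, where the $B_k$ are independent Brownian motions.

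Give the first line of each path reactance $1$, and all other lines reactance $\eta$. If $F_k$ is the flow on the first line of path $k$, its later lines carry $F_k+B_k(t)$. The angle drop $(1+\nu\eta)F_k+\eta\sum_tB_k(t)$ is the same on all paths. Hence $F_k\to\mu+aZ$ as $\eta\to0$.

Limit the absolute flow on line $(k,t)$ to $\mu+a\tau+\lambda\sqrt t$. As $\eta\to0$, forward overload of this line becomes the event
$$
A_{k,t}=\{aZ+Y_{k,t}>a\tau\},\qquad Y_{k,t}=B_k(t)-\lambda\sqrt t . \tag{6}
$$
Call these $J'=K\nu$ constraints *main*. Taking $\mu$ and all remaining limits large makes the total probability of the other constraints arbitrarily small. Below, $q_i$ is the probability that $i$ is the only violated constraint of the grid.

**Lemma 7.** *Put $\Delta=1/(\lambda\sqrt\nu)$. If $\eta$ is small enough, and $\mu$ and the remaining limits are large enough, then $\Pi\asymp\bar\Phi(\tau)$ and every main constraint satisfies*
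$$
\Pi_i\gtrsim\Pi,\qquad q_i\gtrsim\Pi\Delta/J' . \tag{7}
$$

*Proof.* All these probabilities converge to those of the system (6), so it suffices to treat that system. By (2),
$$
\gamma(A_{k,t})\ge\bar\Phi(\tau+\sqrt2/\tau)\gtrsim\bar\Phi(\tau).
$$

*Upper bound on $\Pi$.* Suppose that $t$ is the first index with $Y_{k,t}>0$. For $0\le h\le\nu/\lambda^2$ we have $\lambda(\sqrt{t+h}-\sqrt t)\le\sqrt h/2$. Hence $B_k(t+h)>\lambda\sqrt{t+h}$ with conditional probability at least $\bar\Phi(1/2)>0.3$. The expected time that $B_k$ spends above this curve during $[\nu,3\nu]$ is $2\nu\bar\Phi(\lambda)$. Therefore
$$
\mathbb P\big(\max_tY_{k,t}>0\big)\le7\lambda^2\bar\Phi(\lambda)=1/(2K). \tag{8}
$$
Thus $M=\max_{k,t}Y_{k,t}$ has a nonpositive median, and concentration gives $\mathbb P(M>y)\le e^{-y^2/(4\nu)}$ for $y\ge0$. Since $\phi/\bar\Phi\le2\tau$ on $(-\infty,\tau]$,
$$
\Pi=\mathbb E\,\bar\Phi(\tau-M/a)\le\bar\Phi(\tau)\,\mathbb E\,e^{2M_+/(\lambda\sqrt\nu)}\lesssim\bar\Phi(\tau).
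$$

*Lower bound on $q_i$.* Fix $i=(k,t)$, and write $B=B_k$ and $y=Y_{k,t}$. Let $G$ be the event that $1\le y\le1+\sqrt\nu/\lambda$ and every other $Y_{k',t'}$ is at most $y-1$.

The condition on $y$ places $B(t)/\sqrt t$ in a subinterval of $[\lambda,\lambda+2/\lambda]$ of length at least $1/(\sqrt2\lambda)$. Its probability is $\gtrsim\phi(\lambda)/\lambda\ge\bar\Phi(\lambda)$.

Define
$$
B^+(h)=B(t+h)-B(t),\qquad B^-(h)=\frac{t+h}{t}\,B\Big(\frac{t^2}{t+h}\Big)-B(t).
$$
By the Markov property and time inversion, these are Brownian motions, independent of each other and of $B(t)$. Put $b=\lambda/(4\sqrt\nu)\le1/4$, and require that
$$
B^\pm(h)\le bh-1\quad\text{for all }h\ge1. \tag{9}
$$
A Brownian motion stays below the line $1+bh$ with probability $1-e^{-2b}$. By first requiring $B^\pm(1)\le-2$, we see that each event in (9) has probability at least $\bar\Phi(2)(1-e^{-2b})\gtrsim b$.

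We have $\lambda(\sqrt{t+h}-\sqrt t)\ge bh$ whenever $t+h\le4\nu$. For an index $t'>t$, take $h=t'-t$. Then (9) gives $Y_{k,t'}\le y-1$. For an index $t'<t$, take $h=t^2/t'-t$. Then $h\ge1$ and $t+h\le4\nu$, so
$$
\frac{t}{t'}\,Y_{k,t'}=y+B^-(h)-\lambda\big(\sqrt{t+h}-\sqrt t\big)\le y-1 .
$$
As $y\ge1$, this also gives $Y_{k,t'}\le y-1$. By (8), all values on the other paths are nonpositive with probability at least $1/2$. Independence now yields
$$
\mathbb P(G)\gtrsim\bar\Phi(\lambda)\,\lambda^2/\nu\gtrsim1/J' .
$$

On $G$, constraint $i$ is the only violated one if $y-1\le a(\tau-Z)<y$. This places $Z$ in a subinterval of $[0,\tau]$ of length $1/a$. Its probability is at least $\phi(\tau)/a\ge\bar\Phi(\tau)\Delta$. Since $Z$ is independent of the $B_k$, (7) follows. ∎

### B. Lower Bounds for All Weight Rules

**Theorem 2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $c\ge0$, $m\ge C_1(c+3)\log(c+3)$ and $0<\Pi_0\le1/10$. There is a planar DC grid with $c$ loops, at most $m$ lines, independent Gaussian injections and $\Pi_0\lesssim\Pi\le\Pi_0$, such that*
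$$
V^*\gtrsim\Pi^2\sqrt{\kappa m}.
$$
*On this grid, every adaptive rule satisfies, for every $N\ge1$,*
$$
\mathbb E\,|\hat\Pi/\Pi-1|\gtrsim\min\Big\{\sqrt{\kappa/m},\ (\kappa m)^{1/4}N^{-1/2}\Big\}.
$$

*Proof.* Use Lemma 7 with $\nu=\lfloor m/K\rfloor-1$ and a suitable $\tau$. Then $J'\asymp m$ and $\Delta\asymp\sqrt{\kappa/m}$. A large $C_1$ ensures that $\nu\ge\lambda^2$, and that $J'$ and $J'\Delta$ exceed any required absolute constant.

Where $i$ is the only violated constraint, $w_x=\Pi_i/x_i$. For $x>0$, formulas (1) and (7) and Cauchy–Schwarz give
$$
V(x)+\Pi^2\ge\sum_{i\text{ main}}\frac{q_i\Pi_i}{x_i}\ge\Big(\sum_{i\text{ main}}\sqrt{q_i\Pi_i}\Big)^2\gtrsim\Pi^2J'\Delta .
$$
This proves the first claim.

For the second, put $\varepsilon=\min\{\Delta,\sqrt{J'\Delta/N}\}$. For any weights $x$, let $\xi=(w_x-\Pi)/(N\varepsilon\Pi)$. By (1), $\mathbb E\xi\le0$. We first show that
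$$
-\mathbb E\xi+\mathbb E\min\{\xi^2,|\xi|\}\gtrsim1/N. \tag{10}
$$
At least $J'/2$ main constraints have $x_i\le2/J'$. For each of them, consider the region where it alone is violated. These regions are disjoint.

- If $x_i=0$, the region lies outside $U_x$. It contributes $q_i/(N\varepsilon\Pi)$ to $-\mathbb E\xi$.
- If $x_i>0$, the region is sampled with probability $q_i/w$, where $w=\Pi_i/x_i\gtrsim J'\Pi$. In particular $w\ge2\Pi$, so $\xi\ge w/(2N\varepsilon\Pi)$ there. Its contribution to the second term of (10) is $\gtrsim\frac{q_i}{N\varepsilon\Pi}\min\{1,\frac{J'}{N\varepsilon}\}$.

By (7), the total is $\gtrsim N^{-1}\min\{\Delta/\varepsilon,\ J'\Delta/(N\varepsilon^2)\}\ge1/N$. This proves (10).

It remains to show that a rule cannot cancel its earlier errors. Let $R_k=\xi_1+\dots+\xi_k$, where $\xi_k$ is the value of $\xi$ at step $k$. Then $R_N=(\hat\Pi/\Pi-1)/\varepsilon$. The function $\psi(y)=\sqrt{1+y^2}-y$ is convex and decreasing, and $2y_-\le\psi(y)\le1+2|y|$. For $|y|\le4$,
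$$
-\psi'(y)\gtrsim1,\qquad\psi(y+\xi)-\psi(y)-\psi'(y)\xi\gtrsim\min\{\xi^2,|\xi|\}.
$$
Condition on the past and on $x^k$. Use (10) when $|R_{k-1}|\le4$, and Jensen's inequality otherwise. This gives
$$
\mathbb E\psi(R_k)-\mathbb E\psi(R_{k-1})\gtrsim N^{-1}\,\mathbb P(|R_{k-1}|\le4). \tag{11}
$$

If $\mathbb E|R_N|>1/2$, we are done. Otherwise $\mathbb E\psi(R_k)\le\mathbb E\psi(R_N)\le2$ for all $k$. Since $\mathbb ER_k\le0$, we get $\mathbb E|R_k|\le2\mathbb E(R_k)_-\le2$. Hence $\mathbb P(|R_k|\le4)\ge1/2$. Summing (11) yields $2\,\mathbb E|R_N|\ge\mathbb E\psi(R_N)-1\gtrsim1$. ∎

Theorems 1 and 2 together determine the worst case.

**Theorem 3.** *Let $m\ge C_1(c+3)\log(c+3)$. Take suprema over DC grids with at most $m$ lines, at most $c$ loops, independent Gaussian injections and $0<\Pi\le1/10$. Then*
$$
\sup\ V^*/\Pi^2\asymp\sqrt{\kappa m}.
$$
*If also $N\ge C_1^{3/2}\kappa\log^3(c+3)$, then*
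$$
\sup\ \inf_{\text{adaptive rules}}\ \mathbb E\,|\hat\Pi/\Pi-1|\asymp\min\Big\{\frac{(\kappa m)^{1/4}}{\sqrt N},\ \Big(\frac{\kappa}{N}\Big)^{1/3}\Big\},
$$
*and fixed weights attain this order.*

*Proof.* The first statement follows from Theorems 1(a) and 2. For the upper bound in the second, use Theorem 1(a), or Theorem 1(b) with $\varepsilon=(\kappa/N)^{1/3}$. The latter gives relative mean squared error $O(\varepsilon^2+\kappa/(\varepsilon N))$. For the lower bound, apply Theorem 2 with $\min\{m,\lceil\kappa^{1/3}N^{2/3}\rceil\}$ in place of $m$. The assumption on $N$ makes this value admissible. ∎

In terms of sample size, Theorem 1(b) gives relative error $O(\varepsilon)$ with $O(\kappa/\varepsilon^3)$ samples for every $m$. Conversely, let $\varepsilon\le1/(C\log(c+3))$ with $C$ large, and take the number of lines in Theorem 2 to be a small constant multiple of $\kappa/\varepsilon^2$. On that grid, mean relative error $\varepsilon$ requires $N\gtrsim\kappa/\varepsilon^3$.

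### C. Radial Test Cases

*a) One feeder.* For $c=0$, the grid of Theorem 2 is a path. Every unbiased choice of weights has relative variance $\gtrsim\sqrt m$ on it. By Theorem 1, no radial grid with independent Gaussian injections and $\Pi\le1/10$ is worse by more than a constant factor.

*b) Two feeders.* This case is a grid analogue of the degenerate polytope in [5]. Attach to the slack one single line and one path of $m-1$ lines. Put random injections only at the two far ends, and make the injection limits loose. Choose the line limits so that all lines of the long feeder overload together, and each feeder overloads with probability $p\le1/20$.

The single line overloads alone with probability close to $p(1-p)$, and there the ALOE likelihood ratio is $\bar\Pi\ge mp$. Since $\Pi\le2p$ for loose enough injection limits, ALOE has relative variance at least $m/5-1$. Optimizing the weights therefore lowers the radial worst case from order $m$ to order $\sqrt m$.

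*c) Correlated injections.* In Section IV-A, replace the plant by $K$ separate buses, one per path, all injecting the same $\mu+aZ$. The grid becomes a tree, and its main constraints are exactly (6). The lower bounds of Theorem 2, for any admissible $c$, then hold on a tree. Thus independence cannot be dropped from Theorem 1, even when all correlation comes from one common factor.

## V. Conclusion

For DC grids with independent Gaussian injections and $\Pi\le1/10$, the worst-case relative variance of the optimally weighted mixture has order $\sqrt{\kappa m}$, provided that $m\ge C_1(c+3)\log(c+3)$. Allowing a small bias removes the dependence on the number of lines, at the price of a cube-root rate.

Two questions remain. For grids with more loops than this range allows, Theorem 1 still holds, but it can exceed our best lower bound by a factor of order $\sqrt{\log m}$. Also, our weights depend on the probabilities $q_i$, and we do not know whether weights as good as those of Theorem 1(b) can be learned from $O(\kappa/\varepsilon^3)$ samples.
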